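\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uX}{\underline{X}}
\newcommand{\Inu}{I_{\nu,\mathrm{Stein}}}
\newcommand{\piN}{\pi^{\otimes N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{A Short Proof of Finite-Particle Rates for\\
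Regularized Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-particle convergence
theorem of \citet{he2026} for regularized Stein variational gradient descent
(R-SVGD). An exact identity for moving one particle replaces the entrywise
differentiation of the resolvent. A static entropy inequality replaces the
recursive control of the particle trajectories. Under the same hypotheses, the
argument proves a stronger bound: in continuous time and at fixed
regularization, the rate in regularized Fisher information improves from
$N^{-2/3}$ to $N^{-1}$. The same identity also gives a short analysis of the
discrete-time algorithm.
\end{abstract}

\section{Introduction}

We wish to sample from a density $\pi\propto e^{-V}$ on $\R^d$ using only
evaluations of $\nabla V$. The Wasserstein gradient flow of $\KL(\cdot|\pi)$
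moves a density $\rho$ with velocity $-\nabla\log(\rho/\pi)$ \citep{jko1998},
which has no meaning when $\rho$ is an empirical measure. Stein variational
gradient descent (SVGD), due to \citet{liu2016}, obtains a computable velocity
by applying the integral operator $\cT_\rho$ of a kernel $k$. To undo part of
this smoothing, \citet{he2025} introduced the regularized flow (R-SVGF)
\[
\partial_t\rho_t=\nabla\cdot\Big(\rho_t\,
\big((1-\nu)\cT_{\rho_t}+\nu\,\Id\big)^{-1}\cT_{\rho_t}
\nabla\log\frac{\rho_t}{\pi}\Big),\qquad \nu\in(0,1].
\]
The choice $\nu=1$ gives SVGD, and the formal limit $\nu\to0$ is the
Wasserstein flow.

For SVGD with $N$ particles, \citet{shi2023} proved convergence in kernel Stein
discrepancy (KSD) at rate $(\log\log N)^{-1/2}$. \citet{bbg2025} reached
$N^{-1/2}$ by following the relative entropy of the \emph{joint} particle law
with respect to $\piN$. \citet{he2026} carried this method over to R-SVGD.
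Their Theorem~1 bounds the time-averaged regularized Fisher information and the
joint entropy, and the computation behind it underlies their other results. We
know of no other proof of that theorem.

\begin{table}[h]
\centering
\caption{Time-averaged bounds in continuous time, for fixed $\nu$ and initial
entropy $O(N)$.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Work & Method & Metric & Horizon & Rate\\
\midrule
\citet{bbg2025} & SVGD & $\mathrm{KSD}^2$ & $N$ & $N^{-1}$\\
\citet{he2026} & R-SVGD & $\Inu$ & $N^{2/3}$ & $N^{-2/3}$\\
\textbf{This work} & R-SVGD & $\Inu$ & $N$ & $N^{-1}$\\
\bottomrule
\end{tabular}
\end{table}

Our main result, Theorem~\ref{thm:main}, contains the whole of
\citet[Theorem~1]{he2026} and improves its rate (Table~\ref{tab:rates}). The
proof, in Appendices~\ref{app:prelim} and~\ref{app:cont}, uses no result of
that paper. Section~\ref{sec:disc} applies the same tools in discrete time and
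is not needed for the main theorem.

\subsection{R-SVGD Algorithm}

Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $k$. Write
$k_x=k(\cdot,x)$ and $a=1-\nu$. For a probability measure $\rho$ for which the
integrals exist, define
\begin{equation}\label{eq:Qbf}
Q_\rho u=\nu u+a\int u(x)k_x\,\rho(\mathrm dx),\qquad
b_\rho=\int\big(\nabla_xk_x-k_x\nabla V(x)\big)\rho(\mathrm dx),\qquad
f_\rho=Q_\rho^{-1}b_\rho .
\end{equation}
The operator $Q_\rho\succeq\nu\,\Id$ is self-adjoint on $\cH$ and acts
componentwise on $\cH^d$, which contains $b_\rho$ and $f_\rho$. For a
configuration $\ux=(x^1,\dots,x^N)$ we take $\rho=\frac1N\sum_i\delta_{x^i}$
and drop the subscript. Put $K=(k(x^i,x^j))_{i,j}$ and
$K^\nu=(\frac aNK+\nu\,\Id)^{-1}$. Particle $i$ has velocity
\begin{equation}\label{eq:v}
v^i(\ux)=f(x^i)=\sum_jK^\nu_{ij}\,b(x^j),
\end{equation}
where the second equality is $Qf=b$ evaluated at the particles. The R-SVGD
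dynamics is $\dot\ux=v(\ux)$. The R-SVGD algorithm is its Euler scheme
$\uX_n=\uX_{n-1}+h_nv(\uX_{n-1})$, with $\nu=\nu_n$ at step $n$.

\subsection{Main ideas}

As in \citet{bbg2025}, the joint entropy decreases at $N$ times the regularized
Fisher information, up to a self-interaction term $C^*$. \citet{he2026} expand
$C^*$ into four sums over as many as five particle indices and estimate each
sum. The estimates involve the size of $\nabla V$ at the particles. They bound
this by the past dissipation and solve the resulting recursive inequality. A
separate operator computation gives convexity. We replace these steps as
follows.

\emph{Move one particle.} Subtract the equations $Qf=b$ for two configurations
that differ in one particle, and test against $Q^{-1}k_{x^i}$. This gives the
whole Jacobian of $v$ and writes $C^*$ as a single divergence
(Lemma~\ref{lem:move}). The subtraction is in the spirit of replace-one
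stability arguments in learning theory \citep{bousquet2002}.

\emph{Do not expand the velocity.} The three higher-order sums in $C^*$ combine
into one term that is linear in $f$. The dissipation dominates $\nu\|f\|^2$, so
it absorbs that term at every configuration (Lemma~\ref{lem:Cstar}).

\emph{Use the present entropy.} The size of $\nabla V$ is controlled by the
entropy at the same instant (Lemma~\ref{lem:score}), so no recursion through
the past dissipation is needed. This is also where the rate improves. The
inequality itself is not new. It follows from the sub-Gaussianity of the score
\citep{negrea2022,altschuler2024}, and \citet{liu2026} prove a bound of this
kind for their analysis of mean-field SVGD. In a related vein, \citet{bk2026}
treat an unbounded self-interaction in Langevin-regularized SVGD under an
exponential moment condition.

Finally, convexity follows in one line from the Legendre formula for a
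quadratic form.

\section{Convergence of Finite-Particle R-SVGF}\label{sec:cont}

Throughout, $k$ and $V$ are of class $C^2$. The numbered assumptions are those
of \citet{he2026}, except that we do not need $k\ge0$.

\begin{assumption}\label{ass:k}
The kernel is (1) symmetric and (2) positive semi-definite, and (3) its partial
derivatives of orders $0$, $1$ and $2$ are at most $B>0$ in absolute value.
\end{assumption}

\begin{assumption}\label{ass:V}
For some $C_V>0$, we have $\|\nabla^2V\|_{\mathrm{op}}\le C_V$ everywhere.
\end{assumption}

We measure the error by the Fisher information and its regularized version,
\[
I(\rho|\pi)=\int\Big|\nabla\log\frac\rho\pi\Big|^2\mathrm d\rho,\qquad
\Inu(\rho|\pi)=\langle b_\rho,Q_\rho^{-1}b_\rho\rangle_{\cH^d}.
\]
The second quantity is that of \citet{he2025,he2026}, in the form that applies
to empirical measures. It equals $\mathrm{KSD}^2$ when $\nu=1$.

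\subsection{Convergence of regularized Fisher information}

For a fixed configuration $\ux$, define functions $g_i$ and vector fields $w_i$
on $\R^d$, and the \emph{self-interaction coefficient} $C^*$, by
\begin{equation}\label{eq:Cstar}
g_i=Q^{-1}k_{x^i}=\sum_jK^\nu_{ij}k_{x^j},\qquad
w_i=g_i\,(\nabla V+af)-\nabla g_i,\qquad
C^*(\ux)=\frac1N\sum_i(\nabla\cdot w_i)(x^i).
\end{equation}
This is the coefficient of \citet{he2026}; see Remark~\ref{rem:same}.

\begin{assumption}\label{ass:c}
For some $c^*<\infty$ and all $z\in\R^d$,
\[
\big|\nabla_1k(z,z)\cdot\nabla V(z)+k(z,z)\Delta V(z)-\Delta_2k(z,z)\big|
\le c^*d .
\]
\end{assumption}

Let $p^N(t)$ be the law of $\ux(t)$ and $\rho^N(t)$ its empirical measure. Put
\[
\rho^N_{av,T}=\frac1T\int_0^T\rho^N(t)\dd t,\qquad
H(t)=\KL(p^N(t)|\piN),\qquad
Y(\ux)=\Big(\frac1N\sum_i|\nabla V(x^i)|^2\Big)^{1/2}.
\]
We assume $H(0)<\infty$, since otherwise the entropy bounds are empty. Our
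constants are
\[
\lambda=\frac B\nu,\qquad \kappa=a(\lambda+\lambda^2),\qquad
D=c^*+\kappa(1+C_V)+\frac{2a^2\lambda^3}{N},
\]
and those of \citet{he2026} are
\[
\beta_1=B(1+C_V)+2\lambda^2+a\lambda^3,\qquad
\beta_2=B+2\lambda^2+a\lambda^3 .
\]
The symbol $\lesssim$ hides a factor that depends only on $B$ and $C_V$.

\begin{theorem}\label{thm:main}
Let $\nu\in(0,1]$ and $T>0$.

\emph{(i)} Under Assumption~\ref{ass:k}(1)--(2), a solution of the R-SVGD
dynamics on $[0,T]$ satisfies
\begin{gather}
\E\,\Inu(\rho^N_{av,T}|\pi)\le\frac1T\int_0^T\E\,\Inu(\rho^N(t)|\pi)\dd t
\le\frac{H(0)+\int_0^T\E\,C^*(\ux(t))\dd t}{NT},\label{eq:main1}\\
H(T)\le H(0)+\int_0^T\E\,C^*(\ux(t))\dd t.\label{eq:main2}
\end{gather}
The integral of $C^*$ is read as $+\infty$ if its positive part is not
integrable.

\emph{(ii)} Under Assumptions~\ref{ass:k}--\ref{ass:c}, the solution exists for
all time and
\begin{equation}\label{eq:main3}
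H(T)+\frac N2\int_0^T\E\,\Inu(\rho^N(t)|\pi)\dd t
\le 2H(0)+4DdT+\frac{4\kappa^2C_VdT^2}{N}.
\end{equation}

\emph{(iii)} Under the same assumptions, both $H(T)$ and
$N\int_0^T\E\,\Inu(\rho^N(t)|\pi)\dd t$ are
\begin{equation}\label{eq:main4}
\lesssim H(0)+c^*dT+(1-\nu)T\Big(\beta_1d+\beta_2\sqrt d\;\E\,Y(\ux(0))
+\frac{\beta_2^2C_V^2dT^2}{\nu N}\Big).
\end{equation}
This remains true without the term containing $Y$.
\end{theorem}

\begin{remark}[Strength of the statement]
Parts (i) and (iii) are \citet[Theorem~1]{he2026}, and part (ii) is new. Their
statement leaves the implied constant unspecified. Ours is uniform in $N$, $d$,
$T$, $\nu$, $c^*$ and the initial law. Appendix~\ref{app:const} shows that
\eqref{eq:main4} becomes false if the constant is also required to be
independent of $B$, or of $C_V$.
\end{remark}

\begin{remark}[The expanded form of $C^*$]\label{rem:same}
In \eqref{eq:Cstar}, use
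$\nabla\cdot(g_if)=\nabla g_i\cdot f+g_i\nabla\cdot f$ and
$g_i(x^i)=(KK^\nu)_{ii}$. Substitute $\nu f=b-\frac aN\sum_jk_{x^j}f(x^j)$ in
$\nabla\cdot f$, and then use \eqref{eq:v}. The result is
\begin{align*}
C^*={}&-\frac1N\sum_{i,j}K^\nu_{ij}\big(\Delta_2k(x^j,x^i)
-\nabla_1k(x^i,x^j)\cdot\nabla V(x^i)-k(x^j,x^i)\Delta V(x^i)\big)\\
&+\frac a{\nu N}\sum_i(KK^\nu)_{ii}\,(\nabla\cdot b)(x^i)
+\frac aN\sum_{i,j,m}K^\nu_{ij}K^\nu_{im}\nabla_1k(x^i,x^j)\cdot b(x^m)\\
&-\frac{a^2}{\nu N^2}\sum_{i,j,m}(KK^\nu)_{ii}K^\nu_{jm}
\nabla_1k(x^i,x^j)\cdot b(x^m).
\end{align*}
With $b$ written out, these are the four sums that define $C^*$ in
\citet{he2026}, in the same order. Our proofs never use this expansion.
\end{remark}

By \eqref{eq:main3}, the time average of $\E\,\Inu(\rho^N(t)|\pi)$ over $[0,T]$
is at most
\[
\varepsilon_T:=\frac{4H(0)}{NT}+\frac{8Dd}{N}+\frac{8\kappa^2C_VdT}{N^2}.
\]
Since $1+\kappa\lesssim\nu^{-2}$, substitution gives the following rate.

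\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{ass:k}--\ref{ass:c}, let $H(0)\le C_{\KL}Nd$ and
$T=N/(1+\kappa)$. Then
\[
\E\,\Inu(\rho^N_{av,T}|\pi)\le\varepsilon_T\lesssim
d\,\Big(\frac{c^*}{N}+\frac{1+C_{\KL}}{\nu^2N}+\frac1{\nu^3N^2}\Big).
\]
This is $O(N^{-1})$ for each fixed $\nu$, and $O(N^{-(1-2c)})$ for $\nu=N^{-c}$
with $0\le c<1/2$.
\end{corollary}

\subsection{Convergence in Fisher information and Wasserstein distance}

The source condition used by \citet[Theorems~3 and~4]{he2026} transfers the
bound to the true Fisher information of $\mu_t=\E\,\rho^N(t)$ and
$\mu_{av}=\frac1T\int_0^T\mu_t\dd t$.

\begin{corollary}\label{cor:fisher}
Let Assumptions~\ref{ass:k}--\ref{ass:c} hold and let $\nu<1$. Suppose that for
each $t\le T$ there are $\gamma(t)\in(0,1/2]$ and $\psi_t\in L_2^d(\mu_t)$ with
\[
\nabla\log\frac{\mu_t}{\pi}=\cT_{\mu_t}^{\gamma(t)}\psi_t,\qquad
\Big(\frac{\nu}{1-\nu}\Big)^{2\gamma(t)}\|\psi_t\|^2_{L_2^d(\mu_t)}
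\le\frac12I(\mu_t|\pi).
\]
Then $I(\mu_{av}|\pi)\le\frac1T\int_0^TI(\mu_t|\pi)\dd t\le2a\varepsilon_T$. If
moreover $W_1(\cdot,\pi)^2\le C_\pi^2I(\cdot|\pi)$, then
$W_1(\mu_{av},\pi)^2\le2aC_\pi^2\varepsilon_T$.
\end{corollary}

\section{Convergence of R-SVGD Algorithm}\label{sec:disc}

In this section the kernel bound is taken with $B\ge1$. A subscript $n$ on a
constant means that $\nu=\nu_n$, and $\rho^N_n$ is the empirical measure of
$\uX_n$.

\begin{assumption}\label{ass:growth}
We have $V>0$ and $|\nabla V|\le AV^\alpha$ for some $A>0$ and
$\alpha\in[0,1/2]$.
\end{assumption}

\begin{theorem}\label{thm:disc}
Let Assumptions~\ref{ass:k}--\ref{ass:growth} hold with $B\ge1$. Let $\uX_0$
have law $q$, with $\frac1N\sum_iV(X_0^i)\le V_0$ almost surely. Put
\[
R_n=A\Big(V_0+\frac d2\sum_{l<n}h_l\lambda_l\Big)^\alpha,\qquad
\eta_n=h_n\max\big\{\lambda_n^2\sqrt{Nd}\,R_n,\ \lambda_n^2\sqrt N\,d,\
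\lambda_n\sqrt d\,C_V\big\}.
\]
If $\eta_n\le1/8$ for $n=1,\dots,T$, then
\[
\sum_{n=1}^Th_n\,\E\,I_{\nu_n,\mathrm{Stein}}(\rho^N_{n-1}|\pi)
\le\frac3N\bigg[\KL(q|\piN)+\sum_{n=1}^T
\Big(h_nD_nd+\frac{2a_n\eta_n}{\sqrt N}+196\,\eta_n^2\Big)\bigg].
\]
\end{theorem}

\begin{remark}[Comparison with the earlier discrete-time bound]
In \citet[Theorem~5]{he2026}, $q$ is a law of entropy at most $C_{\KL}Nd$
conditioned on an event of probability at least $1/2$. Hence
$\KL(q|\piN)\le2C_{\KL}Nd+2\log2$. Their steps are
$h_n=\frac\theta2\nu_nC_n^{-1/2}$ with $\theta\le1$, where
\begin{gather*}
C_n=18\max\big\{\lambda_n^4Nd\bar R_n^2,\ \lambda_n^4Nd^2+B^2C_V^2d\big\},\\
\bar R_n=A\Big[M\big(d^{\frac1{1-\alpha}}+V_0\big)
\Big(1\vee\sum_{l<n}\frac{h_l}{\nu_l}\Big)^{\frac1{1-\alpha}}\Big]^\alpha,
\end{gather*}
and $M$ is a large constant. For $M\ge B$ we have $\bar R_n\ge R_n$, so
$\eta_n\le\frac\theta8\min\{1,(1+C_V)\nu_n\}$. Also
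$D_n\lesssim c^*+a_n\beta_{1,n}$ and $\nu_n\le\beta_{2,n}\nu_n^3/B^2$. The
bound of Theorem~\ref{thm:disc} is therefore
\[
\lesssim(1+C_{\KL})d+\frac1N\sum_{n=1}^T\Big((c^*+a_n\beta_{1,n})dh_n
+\frac{\theta a_n\beta_{2,n}\nu_n^3}{B^2\sqrt N}+\theta^2\nu_n^2\Big).
\]
This is their estimate, term by term, up to a constant factor. In discrete time
we do not claim their numerical constants, nor the case $B<1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Altschuler and Chewi(2024)]{altschuler2024}
J.~M. Altschuler and S.~Chewi. Shifted composition II: shift Harnack
inequalities and curvature upper bounds. arXiv:2401.00071, 2024.

\bibitem[Banerjee et~al.(2025)]{bbg2025}
S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle
convergence rates for Stein variational gradient descent. In \emph{ICLR}, 2025.
arXiv:2409.08469.

\bibitem[Banerjee and Kim(2026)]{bk2026}
S.~Banerjee and D.~Kim. Quantitative target convergence and uniform-in-time
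propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002}
O.~Bousquet and A.~Elisseeff. Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[He et~al.(2025)]{he2025}
Y.~He, K.~Balasubramanian, B.~K. Sriperumbudur, and J.~Lu. Regularized Stein
variational gradient flow. \emph{Foundations of Computational Mathematics},
25(4):1199--1257, 2025.

\bibitem[He et~al.(2026)]{he2026}
Y.~He, K.~Balasubramanian, S.~Banerjee, and P.~Ghosal. Finite-particle rates
for regularized Stein variational gradient descent. arXiv:2602.05172, 2026.

\bibitem[Jordan et~al.(1998)]{jko1998}
R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the
Fokker--Planck equation. \emph{SIAM Journal on Mathematical Analysis},
29(1):1--17, 1998.

\bibitem[Korba et~al.(2020)]{korba2020}
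A.~Korba, A.~Salim, M.~Arbel, G.~Luise, and A.~Gretton. A non-asymptotic
analysis for Stein variational gradient descent. In \emph{NeurIPS}, 2020.

\bibitem[Liu and Wang(2016)]{liu2016}
Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose
Bayesian inference algorithm. In \emph{NeurIPS}, 2016.

\bibitem[Liu et~al.(2026)]{liu2026}
Z.~Liu, S.~Ghosh, Y.~Lu, and T.~Nowicki. Improved analysis of Stein variational
gradient descent. arXiv:2612.41400, 2026.

\bibitem[Negrea(2022)]{negrea2022}
J.~Negrea. \emph{Approximations and scaling limits of Markov chains with
applications to MCMC and approximate inference}. PhD thesis, University of
Toronto, 2022.

\bibitem[Shi and Mackey(2023)]{shi2023}
J.~Shi and L.~Mackey. A finite-particle convergence rate for Stein variational
gradient descent. In \emph{NeurIPS}, 2023.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

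\end{thebibliography}

\appendix

\section{Notations and Preliminaries}\label{app:prelim}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the norms of $\cH$ and
$\cH^d$, and $J$ for a Jacobian. We abbreviate
$\cI(\ux)=\Inu(\frac1N\sum_i\delta_{x^i}|\pi)$.

We need one standard fact \citep[Section~4.3]{steinwart2008}. For a $C^2$
kernel, the map $x\mapsto k_x$ is $C^1$ into $\cH$, and for $u\in\cH$,
\[
u(x)=\langle u,k_x\rangle,\qquad
\partial_lu(x)=\langle u,\partial_{x_l}k_x\rangle,\qquad
\|\partial_{x_l}k_x\|^2=\partial_{1,l}\partial_{2,l}k(x,x).
\]
Thus convergence in $\cH$ implies locally uniform convergence of functions and
their gradients. Since $\cI=\langle b,f\rangle=\langle f,Qf\rangle$, we also
have
\begin{equation}\label{eq:I}
N\cI=\sum_i(\nabla\cdot f-\nabla V\cdot f)(x^i),\qquad
\nu\|f\|^2\le\cI\le\|b\|^2/\nu .
\end{equation}
Under Assumption~\ref{ass:k}(3), both $|u(x)|$ and $|\partial_lu(x)|$ are at
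most $\sqrt B\|u\|$. Moreover $\|g_i\|\le\sqrt B/\nu$ and
$\|b\|\le\sqrt B(\sqrt d+Y)$. Hence, everywhere on $\R^d$,
\begin{equation}\label{eq:sup}
|g_i|\le\lambda,\qquad|\nabla g_i|\le\sqrt d\,\lambda,\qquad
|f|\le\sqrt{\lambda\cI},\qquad
|\nabla\cdot f|,\ \|Jf\|_{\HS}\le\sqrt{d\lambda\cI},
\end{equation}
and
\begin{equation}\label{eq:speed}
|v|/\sqrt N\le\sqrt{\lambda\cI}\le\lambda(\sqrt d+Y).
\end{equation}
Under Assumption~\ref{ass:V}, the function $Y$ is $(C_V/\sqrt N)$-Lipschitz.

\section{Proofs for Section~\ref{sec:cont}}\label{app:cont}

We first derive the theorem from three lemmas, which are proved directly
afterwards. None of the lemmas involves time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Completing the square gives
\[
\Inu(\rho|\pi)
=\sup_{u\in\cH^d}\big\{2\langle b_\rho,u\rangle-\langle u,Q_\rho u\rangle\big\}
=\sup_{u\in\cH^d}\Big\{\int\big(2\nabla\cdot u-2\nabla V\cdot u-a|u|^2\big)
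\mathrm d\rho-\nu\|u\|^2\Big\}.
\]
This is a supremum of affine functions of $\rho$. It therefore satisfies
Jensen's inequality for mixtures, which is the first inequality in
\eqref{eq:main1}.

By \eqref{eq:v}, the field $v$ is $C^1$. Put
$\ell_t=\log\frac{p^N(t)}{\piN}(\ux(t))$ and $U(\ux)=\sum_iV(x^i)$. Liouville's
formula for the Jacobian determinant of the flow gives
$\dot\ell_t=\nabla U\cdot v-\nabla\cdot v$. By Lemma~\ref{lem:move},
\[
\ell_T+N\int_0^T\cI\dd t=\ell_0+\int_0^TC^*\dd t .
\]
We may suppose that the positive part of $C^*$ is integrable. Now $\ell_0$ is
integrable, $\cI\ge0$, and the negative part of $\ell_T$ is integrable because
$s\log s\ge-1/e$. So we can take expectations:
\begin{equation}\label{eq:entropy}
H(T)+N\int_0^T\E\,\cI\dd t=H(0)+\int_0^T\E\,C^*\dd t .
\end{equation}
Both terms on the left are nonnegative. This proves \eqref{eq:main1} and
\eqref{eq:main2}.

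(ii) We first check finiteness. By \eqref{eq:speed}, $v$ has linear growth, so
the flow is global. By Gr\"onwall's lemma, $\sqrt d+Y$ grows along it by at
most the factor $e^{\lambda C_Vt}$. Lemma~\ref{lem:score} gives
$\E\,Y(\ux(0))^2<\infty$. By \eqref{eq:speed} and Lemma~\ref{lem:Cstar},
$\E|C^*|$ is then bounded on $[0,T]$. Hence, by \eqref{eq:entropy},
\[
G:=\sup_{t\le T}\Big\{H(t)+\frac N2\int_0^t\E\,\cI\dd s\Big\}<\infty .
\]
Insert Lemma~\ref{lem:Cstar} in \eqref{eq:entropy} at each time $t\le T$, and
bound $\E\,Y$ by Lemma~\ref{lem:score}:
\[
G\le H(0)+DdT+\kappa\sqrt d\,T\Big(\sqrt{2C_Vd}+2\sqrt{C_VG/N}\Big)
\le H(0)+2DdT+\frac G2+\frac{2\kappa^2C_VdT^2}{N}.
\]
The last step uses $\kappa\sqrt{2C_V}\le\kappa(1+C_V)\le D$ and Young's
inequality. Rearranging gives \eqref{eq:main3}.

(iii) Since $\lambda\ge B$, we have $\kappa\le(1+B^{-1})a\lambda^2$. Therefore
\[
D\lesssim c^*+a\beta_1,\qquad\kappa^2\lesssim a\beta_2^2,\qquad
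\nu\kappa^2\lesssim\nu a^2\lambda^4=Ba^2\lambda^3\lesssim a\beta_1 .
\]
From $2C_VT\le\nu+C_V^2T^2/\nu$ we get
\[
\frac{\kappa^2C_VdT^2}{N}
\le\frac{dT}{2N}\Big(\nu\kappa^2+\frac{\kappa^2C_V^2T^2}{\nu}\Big)
\lesssim aT\Big(\beta_1d+\frac{\beta_2^2C_V^2dT^2}{\nu N}\Big).
\]
So \eqref{eq:main3} implies \eqref{eq:main4}, even without the term
containing $Y$.
\end{proof}

\begin{lemma}[Moving one particle]\label{lem:move}
Under Assumption~\ref{ass:k}(1)--(2),
\begin{equation}\label{eq:jac}
J_{x^j}v^i=\mathbf 1_{i=j}\,Jf(x^i)-\frac1NJw_i(x^j).
\end{equation}
Consequently $\nabla U\cdot v-\nabla\cdot v=C^*-N\cI$.
\end{lemma}

\begin{proof}
Move $x^j$ to $z$, and mark the new $Q,b,f$ with a tilde. Then
$Q(\tilde f-f)=(\tilde b-b)-(\tilde Q-Q)\tilde f$, and only particle $j$
contributes to the right side. Take the inner product of each component with
$g_i=Q^{-1}k_{x^i}$. By \eqref{eq:Qbf} and the reproducing property,
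\[
\tilde f(x^i)-f(x^i)=-\frac1N\big(\tilde w_i(z)-\tilde w_i(x^j)\big),\qquad
\tilde w_i:=g_i\,(\nabla V+a\tilde f)-\nabla g_i .
\]
The change in $v^i$ is this quantity plus
$\mathbf 1_{i=j}(\tilde f(z)-\tilde f(x^j))$. The fields $\tilde w_i$ are
$C^1$, because $g_i$ is a finite combination of the $C^2$ functions $k_{x^m}$.
As $z\to x^j$ we have $\tilde f\to f$ in $\cH^d$, so $J\tilde f\to Jf$ and
$J\tilde w_i\to Jw_i$ locally uniformly. This gives \eqref{eq:jac}. Taking the
trace yields $\nabla\cdot v=\sum_i(\nabla\cdot f)(x^i)-C^*$, and \eqref{eq:I}
gives the last claim.
\end{proof}

\begin{lemma}[Absorbing the self-interaction]\label{lem:Cstar}
Under Assumptions~\ref{ass:k}--\ref{ass:c}, every configuration satisfies
\[
|C^*|\le\frac N2\,\cI+Dd+\kappa\sqrt d\,Y .
\]
\end{lemma}

\begin{proof}
The equation $Qg_i=k_{x^i}$ can be written as
\begin{equation}\label{eq:r}
r_i:=g_i-k_{x^i}=\frac a\nu\Big(k_{x^i}-\frac1N\sum_jg_i(x^j)\,k_{x^j}\Big).
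\end{equation}
Since $|g_i|\le\lambda$, the partial derivatives of $r_i$ of orders $0$, $1$
and $2$ are bounded by $\frac a\nu B(1+\lambda)=\kappa$. Put
$\mathcal Lu=\nabla u\cdot\nabla V+u\Delta V-\Delta u$, so that
\[
\nabla\cdot w_i=\mathcal Lk_{x^i}+\mathcal Lr_i+a\nabla\cdot(g_if).
\]
Evaluate at $x^i$ and take absolute values. The first term is at most $c^*d$ by
Assumption~\ref{ass:c}. The second is at most
$\kappa(\sqrt d\,|\nabla V(x^i)|+dC_V+d)$. By \eqref{eq:sup}, the third is at
most
\[
2a\lambda^{3/2}\sqrt{d\,\cI}\le\frac N2\,\cI+\frac{2a^2\lambda^3d}{N}.
\]
Averaging over $i$ proves the lemma.
\end{proof}

\begin{lemma}[Entropy controls the score]\label{lem:score}
Under Assumption~\ref{ass:V}, every law $p$ on $\R^{dN}$ satisfies
\[
\E_pY^2\le2C_Vd+\frac{4C_V}{N}\,\KL(p|\piN).
\]
\end{lemma}

\begin{proof}
For $u\in\R^d$, Taylor's formula gives
$\pi(x-u)\ge\pi(x)e^{u\cdot\nabla V(x)-C_V|u|^2/2}$. Integrating in $x$ yields
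$\E_\pi e^{u\cdot\nabla V}\le e^{C_V|u|^2/2}$. Average this over
$u\sim\mathcal N(0,\Id/(2C_V))$ to get
\begin{equation}\label{eq:subg}
\E_\pi e^{|\nabla V|^2/(4C_V)}\le2^{d/2}.
\end{equation}
Now apply the entropy inequality
$\E_p\varphi\le\KL(p|\piN)+\log\E_{\piN}e^\varphi$ to $\varphi=NY^2/(4C_V)$. By
\eqref{eq:subg}, the last term is at most $Nd/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
We repeat the comparison of \citet[Proposition~3]{he2025}. Fix $t$ and omit it
from the notation. Let $s=\nabla\log(\mu/\pi)$. Integration by parts gives
$b_\mu=-\int k_x\,s(x)\,\mu(\mathrm dx)$, so
$\Inu(\mu|\pi)=\langle s,\cT_\mu(\nu+a\cT_\mu)^{-1}s\rangle_{L_2^d(\mu)}$.
Since $\nu/(\nu+a\tau)\le(\nu/(a\tau))^{2\gamma}$ for $\tau>0$,
\[
I(\mu|\pi)-a\Inu(\mu|\pi)
=\langle s,\nu(\nu+a\cT_\mu)^{-1}s\rangle_{L_2^d(\mu)}
\le(\nu/a)^{2\gamma}\|\psi\|^2_{L_2^d(\mu)}\le\tfrac12I(\mu|\pi).
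\]
Thus $I(\mu_t|\pi)\le2a\Inu(\mu_t|\pi)\le2a\,\E\,\cI(\ux(t))$ by Jensen's
inequality. Average over $t$ and use the convexity of $I(\cdot|\pi)$.
\end{proof}

\section{Proofs for Section~\ref{sec:disc}}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
We expand the entropy over one step, as in \citet{korba2020} and
\citet{bbg2025}; see also \citet{liu2026} for a refined analysis when $\nu=1$.
Assume $\KL(q|\piN)<\infty$. Fix $n$, drop the subscript, and put
$\Psi(\ux)=\ux+hv(\ux)$. Note that $h\lambda C_V\le1/8$.

\emph{Energy.} By Taylor's formula and \eqref{eq:speed},
\begin{equation}\label{eq:taylor}
U\circ\Psi-U\le h\nabla U\cdot v+\tfrac12C_Vh^2N\lambda\cI
\le h\nabla U\cdot v+\tfrac1{16}hN\cI .
\end{equation}
By \eqref{eq:I} and \eqref{eq:sup},
$\nabla U\cdot v\le N(\sqrt{d\lambda\cI}-\cI)\le\frac N2(d\lambda-\cI)$. So
$U/N$ increases by at most $hd\lambda/2$ in one step. Jensen's inequality gives
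$Y\le A(U/N)^\alpha$. Hence $\uX_{n-1}$ lies in $\Omega=\{Y\le R\}$ almost
surely.

\emph{Jacobian.} By \eqref{eq:r}, the second derivatives of $g_i$ are bounded
by $B+\kappa=\lambda+a\lambda^2$. This is at most $\lambda^2$, because $B\ge1$
gives $\lambda\le\nu\lambda^2$. Together with \eqref{eq:sup}, we get
\[
\|Jw_i(y)\|_{\HS}\le\lambda\sqrt d\,\big(|\nabla V(y)|+C_V
+2a\sqrt{\lambda\cI}\big)+d(\lambda+a\lambda^2).
\]
Sum the squares of the blocks in \eqref{eq:jac}, using Minkowski's inequality
and \eqref{eq:speed}:
\begin{align}
\|Jv\|_{\HS}&\le\sqrt{Nd\lambda\cI}
+\lambda\sqrt d\,\big(Y+C_V+2a\sqrt{\lambda\cI}\big)+d(\lambda+a\lambda^2)
\notag\\
&\le3\lambda^2\sqrt{Nd}\,(\sqrt d+Y)+\lambda\sqrt d\,C_V.\label{eq:HS}
\end{align}
Thus $h\|Jv\|_{\HS}\le7\eta\le7/8$ on $\Omega$.

\emph{Injectivity.} Suppose $\Psi(\ux)=\Psi(\uy)$ with $\ux,\uy\in\Omega$. By
\eqref{eq:speed}, $|\ux-\uy|\le2h\lambda\sqrt N(\sqrt d+R)$. The Lipschitz
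bound on $Y$ then gives $\sqrt d+Y\le\frac98(\sqrt d+R)$ on the segment from
$\ux$ to $\uy$. On that segment, \eqref{eq:HS} gives
$h\|Jv\|_{\HS}\le\frac{31}4\eta\le\frac{31}{32}$. Hence
$|\ux-\uy|=h|v(\ux)-v(\uy)|\le\frac{31}{32}|\ux-\uy|$, so $\ux=\uy$.

\emph{Entropy.} Let $\ell_n$ be the logarithm of the density of
$\mathrm{Law}(\uX_n)$ with respect to $\piN$, evaluated at $\uX_n$. Since
$\Psi$ is injective and nonsingular on $\Omega$, a change of variables gives
\[
\ell_n-\ell_{n-1}=\big[U\circ\Psi-U-\log\det(\Id+hJv)\big](\uX_{n-1}).
\]
For a matrix $Z$ with $\|Z\|_{\HS}\le7/8$, the logarithmic series gives
\[
-\log\det(\Id+Z)\le-\operatorname{tr}Z+\sum_{m\ge2}\frac{\|Z\|_{\HS}^m}{m}
\le-\operatorname{tr}Z+4\|Z\|_{\HS}^2 .
\]
Combine this with \eqref{eq:taylor} and Lemmas~\ref{lem:move}
and~\ref{lem:Cstar}:
\[
\ell_n-\ell_{n-1}\le h\Big(C^*-\frac{15}{16}N\cI\Big)+196\eta^2
\le-\frac7{16}hN\cI+hDd+h\kappa\sqrt d\,R+196\eta^2 .
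\]
Since $\kappa\le2a\lambda^2$, we have $h\kappa\sqrt d\,R\le2a\eta/\sqrt N$. Sum
over $n$, take expectations, and use $\E\,\ell_T\ge0$ and $16/7\le3$.
\end{proof}

\section{The implied constant in Theorem~\ref{thm:main}(iii)}\label{app:const}

This appendix is not used in any proof. It shows that the constant in
\eqref{eq:main4} must depend on both $B$ and $C_V$. Suppose \eqref{eq:main4}
holds with constant $C$. Take $d=1$ and $p^N(0)=\piN$, divide by $T$, and let
$T\to0$. Fatou's lemma gives
\begin{equation}\label{eq:test}
N\,\E_{\piN}\cI\le C\big(c^*+\beta_1+\beta_2\,\E_{\piN}Y\big).
\end{equation}
In both examples below, $\E_\pi V'^2=\E_\pi V''$, so
$\E_{\piN}Y\le\sqrt{C_V}$.

\emph{Dependence on $B$.} Take $V(x)=x^2/2$, so that $C_V=1$, and the constant
kernel $k\equiv B=\nu^2$. Then $\cI=\frac{B}{\nu+aB}(\frac1N\sum_ix^i)^2$. The
left side of \eqref{eq:test} is at least $\nu/2$, and the right side is at most
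$10C\nu^2$. Hence $C\ge1/(20\sqrt B)$, which is unbounded as $B\to0$.

\emph{Dependence on $C_V$.} Take $k(x,y)=e^{-(x-y)^2/2}$, so that $B=1$. Let
$\nu=1/N$ and $V(x)=\epsilon x^2/2-L\cos x$, so that $C_V=L+\epsilon$. Then
$\cI\ge N\|b\|^2/(1+\|K\|_{\mathrm{op}})$. Under $\piN$, $b$ is an average of
independent centered vectors of squared norm $1+V'(x^i)^2$. Hence
$N\E\|b\|^2=1+\E_\pi V''$.

Let $\epsilon\to0$ with $N$ and $L$ fixed. By \eqref{eq:subg}, $\E\|b\|^4$
stays bounded. The density $\pi$ tends to zero uniformly, so the particles
separate and $K\to\Id$ in probability. Also $\E_\pi V''\to Lm(L)$, where $m(L)$
is the mean of $\cos x$ under the density proportional to $e^{L\cos x}$ on one
period. In the limit, \eqref{eq:test} gives
\[
\tfrac12NLm(L)\le C\big(2L+O_N(1+\sqrt L)\big).
\]
As $L\to\infty$ we have $m(L)\to1$, so a constant independent of $C_V$ would
satisfy $C\ge N/4$ for every $N$. This is impossible.

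\end{document}
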